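\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}[section]

\begin{document}
\title{Finite-Time Max-Consensus by Superposition:\\ Two Counterexamples and a Short Proof\\ for a Corrected Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molinari, Sta\'nczak and Raisch state that their switching protocol reaches max-consensus in finitely many steps on every connected network with an ideal wireless channel. We show that this statement is false as printed, as is the asymptotic result from which it was derived. We then insert one locally available binary factor into each of the protocol's two authorization rules. For the corrected protocol we prove the same conclusion under the same hypotheses: an ideal channel, a fixed connected undirected graph, and arbitrary nonnegative initial states. The proof is elementary and takes less than a page. It needs neither a Lyapunov function nor an asymptotic result.
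\end{abstract}

\section{Introduction}
In a max-consensus problem, each agent of a network holds a number, called its \textit{information state}, and all agents must learn the largest one. If every agent can read the states of its neighbors separately, repeatedly taking local maxima solves the problem in finite time \cite{nejad}. A wireless channel, however, adds up simultaneous transmissions. This makes sums and averages cheap to compute \cite{goldenbaum}, but it hides the individual values.

Randomized broadcast protocols for max-consensus are analyzed in \cite{iutzeler}, and a scheme for noisy dense networks is given in \cite{agrawal}. The present paper concerns the deterministic approach of Molinari, Sta\'nczak and Raisch \cite{msr}, in which an agent falls silent when the average it receives exceeds its own state. They first claim, by a Lyapunov argument, that this rule gives asymptotic max-consensus (their Proposition~5). From this they derive their main result (their Proposition~6), namely that a switching version gives max-consensus in finite time. The follow-up \cite{masr} carries the same rules and the same plan of proof over to fading channels and directed graphs.

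The main result of \cite{msr} cannot be proved as it stands, because it fails on a network of five agents. The asymptotic claim fails on a network of eleven agents. What we prove instead is the statement of their Proposition~6, with unchanged hypotheses and conclusion, for a slightly corrected protocol. The transmitted signals, the state update and the switching times are kept, and the agents need no knowledge of the network. We know of no earlier counterexample or correction.

The averaging test and the doubling schedule are due to \cite{msr}. Our correction makes the authorization to broadcast spread by flooding, as in classical wave algorithms \cite{tel}. The proof uses two familiar devices: the discrete strong maximum principle, and restriction to the communication that recurs infinitely often, as in the study of consensus over time-varying graphs \cite{blondel,moreau}.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:asympt} refutes the asymptotic claim. Section~\ref{sec:finite} refutes the finite-time claim, and then presents the corrected protocol and its proof; that proof does not depend on the counterexamples. Section~\ref{sec:comparison} contains a worked run and a comparison with the original argument, and Section~\ref{sec:concl} concludes.

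\subsection{Notation}
Let $\mathbb{N}=\{1,2,\dots\}$ and $\mathcal{P}=\{2^p\mid p\in\mathbb{N}\}$. We write $I(t)=1$ for $t\geq0$ and $I(t)=0$ for $t<0$. In a graph $(\mathcal{N},\mathcal{A})$, the set of neighbors of node $i$ is $N_i$. Graphs are undirected, except in Corollary~\ref{cor:fading}. Numbered items of \cite{msr} refer to its arXiv version.

\section{Problem Description}
\label{sec:problem}
The agents $\mathcal{N}=\{1,\dots,n\}$ are the nodes of a fixed graph $(\mathcal{N},\mathcal{A})$. At time $k\in\mathbb{N}$, agent $i$ has an information state $x_i(k)\geq0$ and an authorization $y_i(k)\in\{0,1\}$, with $y_i(1)=1$. It \textit{broadcasts} at time $k$ if $y_i(k)=1$, and is \textit{silent} otherwise. Put $x^*=\max_i x_i(1)$.

\begin{definition}
The system reaches \textit{asymptotic max-consensus} if $x_i(k)\to x^*$ for all $i$. It reaches \textit{finite-time max-consensus} if $x_i(k)=x^*$ for all $i$ and all sufficiently large $k$.
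\end{definition}

\subsection{Interference Model}
The channel is ideal, that is, free of noise and fading. At time $k$, agent $i$ \textit{hears} its broadcasting neighbors through the two sums
\[
z_i(k)=\sum_{j\in N_i}y_j(k)x_j(k),\qquad z_i'(k)=\sum_{j\in N_i}y_j(k).
\]
It forms the average $u_i(k)=z_i(k)/z_i'(k)$, and sets $u_i(k)=0$ if it hears nobody.

\subsection{State Update}
All protocols below update the states by
\begin{equation}
\label{eq:x}
x_i(k+1)=\max\bigl(x_i(k),u_i(k)\bigr),
\end{equation}
and differ only in the update of $y_i$. An average never exceeds its largest term, so induction on $k$ gives
\begin{equation}
\label{eq:mono}
x_i(k)\leq x_i(k+1)\leq x^*.
\end{equation}
Agent $i$ \textit{passes the test} at time $k$ if
\[
\tilde y_i(k):=I\bigl(x_i(k)-u_i(k)\bigr)
\]
equals $1$. This happens exactly when $x_i(k+1)=x_i(k)$.

\section{Asymptotic Max-Consensus Protocol}
\label{sec:asympt}
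The first protocol of \cite{msr}, numbered (14) there, consists of (\ref{eq:x}) and
\begin{equation}
\label{eq:basic}
y_i(k+1)=\tilde y_i(k).
\end{equation}
Under this rule, an agent whose state rises at every step is never heard again. Such an agent can cut the network in two.

\begin{proposition}
\label{prop:noasympt}
There are a connected graph with eleven agents and a nonnegative initial state for which protocol (\ref{eq:x}), (\ref{eq:basic}) does not reach asymptotic max-consensus.
\end{proposition}
\begin{proof}
Name the agents $s,a_1,\dots,a_4,b_1,b_2,b_3,v,w,h$. Join $a_1$ to $a_2$ and $a_3$ to $a_4$. Join every $a_i$ to $s$ and to every $b_j$. Finally, join $v$ to all other agents except $s$. By symmetry we may write $a$ for any $a_i$ and $b$ for any $b_j$. Take
\[
(x_s,x_a,x_b,x_v,x_w,x_h)(1)=(3,1,0,1,2,4).
\]
At time $1$ we have $u_a=5/6$, $u_v=10/9$ and $u_s=u_b=u_w=u_h=1$. So only the $b_j$ and $v$ change state, and they are silent at time $2$.

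As long as $v$ is silent and $x_a\leq3$, the agents $s,w,h$ keep their states and broadcast. The agents $a$ and $b$ then run through the following rows, beginning at time $2$ with $\delta=2$:
\[
\begin{array}{cc|cc|ccc}
x_a&x_b&y_a&y_b&u_a&u_b&u_v\\ \hline
3-\delta&3-\delta&1&0&3-\delta/2&3-\delta&3-2\delta/3\\
3-\delta/2&3-\delta&0&1&3-3\delta/4&0&3-3\delta/5\\
3-\delta/2&3-\delta&1&1&3-7\delta/10&3-\delta/2&3-5\delta/9
\end{array}
\]
The third row leads back to the first, with $\delta/2$ in place of $\delta$. Since $u_v(2)=5/3>10/9$ and $2/3>3/5>5/9>1/3$, the value $u_v$ strictly increases at every step. By induction, $v$ fails every test and is silent at all times $k\geq2$. Hence $x_w(k)=2<4=x^*$ for all $k$.
\end{proof}

This contradicts Proposition~5 of \cite{msr}. It also contradicts their Corollary~2, according to which every non-maximal agent is silent at some time, because $w$ always broadcasts. Their Lyapunov function does decrease strictly along this trajectory. The dynamics are discontinuous, however, and strict decrease does not force the limit to be zero.

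\section{Finite-Time Max-Consensus Protocol}
\label{sec:finite}

\subsection{The Original Switching Rule}
The switching protocol, numbered (24) in \cite{msr}, uses a counter $T_i$ with $T_i(1)=1$. It switches when $k=2T_i(k)$ and then sets $T_i(k+1)=k$. Eliminating the counter leaves (\ref{eq:x}) and
\begin{equation}
\label{eq:orig}
y_i(k+1)=
\begin{cases}
\prod_{t=k/2}^{k}y_i(t)&\text{if }k\in\mathcal{P},\\[2pt]
\tilde y_i(k)&\text{otherwise.}
\end{cases}
\end{equation}
We call the times $2^p+1$, $p\in\mathbb{N}$, \textit{restarts}. The product that defines $y_i$ at a restart contains, as a factor, the value of $y_i$ at the preceding restart. The products also cover all times. Consequently,
\begin{equation}
\label{eq:memory}
\text{an agent that is silent once is silent at every later restart.}
\end{equation}
This applies even to an agent that has meanwhile attained $x^*$, which the proof in \cite{msr} overlooks. That (\ref{eq:basic}) can converge without terminating on four agents was observed in \cite[Example~3.1]{msr}. We place four such agents behind a fifth, where the restarts have no useful effect on them.

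\begin{proposition}
\label{prop:nofinite}
Consider the graph on $\{1,\dots,5\}$ with arcs
\[
(1,2),\ (2,3),\ (2,4),\ (3,4),\ (3,5),\ (4,5)
\]
and the initial state $(30,0,12,12,24)$. Protocol (\ref{eq:x}), (\ref{eq:orig}) does not reach finite-time max-consensus.
\end{proposition}
\begin{proof}
Agent $1$ always broadcasts $30$, and agents $3$ and $4$ behave identically. The run begins as follows:
\[
\begin{array}{c|ccc|ccc}
k&x_2&x_3&x_5&y_2&y_3&y_5\\ \hline
1&0&12&24&1&1&1\\
2&18&12&24&0&1&1\\
3&18&18&24&0&1&1\\
4&22&21&24&0&0&1\\
5&30&24&24&0&0&1
\end{array}
\]
So $x_2=30$ from time $5$ on. By (\ref{eq:memory}), agents $2,3,4$ are silent at every restart $r\geq5$. Put $d_i=30-x_i$. We claim that at each such restart
\begin{equation}
\label{eq:inv}
d_3>0\quad\text{and}\quad d_5\in\{d_3,\,2d_3\}.
\end{equation}
This is true at $r=5$. Suppose it is true at $r$. At that time, agents $3$ and $4$ hear at most agent $5$, whose state does not exceed theirs, and agent $5$ hears nobody. No state changes, so everybody broadcasts at time $r+1$. Agent $2$ then keeps broadcasting until the next restart. Meanwhile $(d_3,d_5;y_3,y_5)$ moves by the transitions
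\begin{align}
&(\delta,\delta;1,1)\to(2\delta/3,\delta;0,1)\to(\delta/2,\delta;0,1),\label{eq:entry}\\
&(\delta,2\delta;0,1)\to(\delta,2\delta;1,1)\to(\delta,\delta;1,0)\to(\delta/2,\delta;0,1),\label{eq:cycle}
\end{align}
which hold for every $\delta>0$. At time $r+1$ the system is in the first configuration of (\ref{eq:entry}) or the second of (\ref{eq:cycle}). Both lines end at the start of (\ref{eq:cycle}), with a smaller $\delta$.

The only configuration violating (\ref{eq:inv}) is the middle one of (\ref{eq:entry}), and it can occur only at time $r+2$. The next restart is at time $2r-1>r+2$, and the switch affects only the authorizations. Hence (\ref{eq:inv}) holds there as well. By (\ref{eq:mono}), $x_3(k)<30$ for all $k$.
\end{proof}

Proposition~6 of \cite{msr} is therefore false as printed.

\subsection{Controller Design}
Let
\[
g_i(k)=
\begin{cases}
1&\text{if }y_i(k)=1\text{ or }z_i'(k)>0,\\
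0&\text{otherwise.}
\end{cases}
\]
The corrected protocol consists of (\ref{eq:x}) and
\begin{equation}
\label{eq:new}
y_i(k+1)=
\begin{cases}
\tilde y_i(k)\prod_{t=k/2}^{k}y_i(t)&\text{if }k\in\mathcal{P},\\[2pt]
\tilde y_i(k)\,g_i(k)&\text{otherwise.}
\end{cases}
\end{equation}
Each line of (\ref{eq:orig}) has gained one factor. In the first line, the current test is no longer discarded. In the second, a silent agent stays silent until it hears somebody. Rule (\ref{eq:new}) has two properties.

\begin{itemize}
\item[a)] \textit{An agent that broadcasts at time $k+1$ was broadcasting or heard somebody at time $k$.} This is read off from (\ref{eq:new}).
\item[b)] \textit{The agents that broadcast at a restart are exactly those whose state has not yet changed.} Indeed, an agent that has passed every test has always broadcast. An agent that fails a test is silent at the next time, and (\ref{eq:memory}) holds for (\ref{eq:new}) for the same reason as before.
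\end{itemize}

\subsection{Convergence}
The idea is to follow the \textit{smallest} state that never changes. It bounds every late broadcast from below, so any larger broadcast would eventually raise it.

\begin{proposition}
\label{prop:main}
Let $(\mathcal{N},\mathcal{A})$ be a connected undirected graph, and let the channel be ideal. For every initial state in $\mathbb{R}^n_{\geq0}$, the corrected protocol (\ref{eq:x}), (\ref{eq:new}) reaches finite-time max-consensus.
\end{proposition}
\begin{proof}
Let $\mathcal{C}$ be the set of agents whose state never changes, and let $\mathcal{S}$ be the set of agents that broadcast infinitely often. By (\ref{eq:mono}), $\mathcal{C}$ contains an agent with state $x^*$, and by b), $\mathcal{C}\subseteq\mathcal{S}$. Fix a restart $r$ so late that every agent outside $\mathcal{C}$ has changed its state, and no agent outside $\mathcal{S}$ broadcasts at any time $k\geq r$. By b), the broadcasters at time $r$ are exactly the agents of $\mathcal{C}$.

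\medskip\noindent
\textit{Step 1. In each connected component $\mathcal{K}$ of the subgraph induced by $\mathcal{S}$, all values broadcast from time $r$ on are equal.}

From time $r$ on, agents of $\mathcal{K}$ hear only agents of $\mathcal{K}$. Hence $\mathcal{K}$ meets $\mathcal{C}$, since otherwise it would stay silent by a). Let $c\in\mathcal{K}\cap\mathcal{C}$ have the smallest state, and call this state $\lambda$.

Every value broadcast in $\mathcal{K}$ at a time $k\geq r$ is at least $\lambda$. This holds for $k=r$. It passes from $k$ to $k+1$ by a) and (\ref{eq:x}), because a broadcaster at time $k+1$ has just broadcast such a value or heard an average of such values.

Suppose that the state of some $j\in\mathcal{K}$ ever exceeds $\lambda$. As $j\in\mathcal{S}$, it broadcasts a value above $\lambda$ at some time $k\geq r$. Each of its neighbors in $\mathcal{K}$ then hears an average above $\lambda$, so that neighbor's state exceeds $\lambda$ too. Repeating this along a path in $\mathcal{K}$ from $j$ to $c$ raises the state of $c$, which is impossible. So every value broadcast in $\mathcal{K}$ from time $r$ on equals $\lambda$.

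\medskip\noindent
\textit{Step 2. $\mathcal{S}=\mathcal{N}$.}

By Step 1, for $k\geq r$ the average $u_i(k)$ depends only on which neighbors of $i$ broadcast. It therefore takes finitely many values, and by (\ref{eq:x}) each state changes only finitely often. Thereafter all tests are passed, so between restarts every broadcaster keeps broadcasting and is joined by all its neighbors in the next step. Each restart begins with at least the nonempty set $\mathcal{C}$, the graph is connected, and the gaps between restarts eventually exceed $n$. Hence every agent broadcasts infinitely often.

\medskip
Thus $\mathcal{N}$ itself is the only component in Step 1. Its common value is $x^*$, because some agent of $\mathcal{C}$ broadcasts $x^*$. Every agent broadcasts at some time $k\geq r$, so it has state $x^*$ at that time, and keeps it by (\ref{eq:mono}).
\end{proof}

If one departs further from (\ref{eq:orig}) and drops the test between restarts, Step~2 becomes immediate. The argument then also covers directed graphs and noiseless fading channels, the setting of \cite{masr}.

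\begin{corollary}
\label{cor:fading}
Let the graph be directed and strongly connected, with $N_i$ the set of agents that can transmit to $i$. Let the terms of $z_i(k)$ and $z_i'(k)$ be multiplied by arbitrary coefficients $h_{ij}(k)>0$, the same in both sums. Then (\ref{eq:x}) and
\[
y_i(k+1)=
\begin{cases}
I\bigl(x_i(1)-x_i(k+1)\bigr)&\text{if }k\in\mathcal{P},\\
g_i(k)&\text{otherwise}
\end{cases}
\]
reach finite-time max-consensus from every nonnegative initial state.
\end{corollary}
\begin{proof}
Properties (\ref{eq:mono}), a) and b) still hold. Between restarts the set of broadcasters now spreads along every arc in every step, so $\mathcal{S}=\mathcal{N}$. Step~1 applies with $\mathcal{K}=\mathcal{N}$, since it uses only positive weights in the averages and a directed path from $j$ to $c$. The last paragraph of the proof is unchanged.
\end{proof}

\section{Example and Comparison}
\label{sec:comparison}

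\subsection{Scenario}
\begin{example}
\normalfont
Run the corrected protocol on the system of Proposition~\ref{prop:nofinite}. At times $4$ and $5$ the state is $(30,30,24,24,24)$. From time $6$ on, the system follows (\ref{eq:entry}) and (\ref{eq:cycle}), with one idle step at the restart $k=9$. At the restart $k=17$, agents $3,4,5$ have state $29.25$, and only agent $1$ broadcasts.

Rule (\ref{eq:orig}) would now authorize everybody at once. Under (\ref{eq:new}), only agent $2$ joins at time $18$. Agents $3$ and $4$ therefore hear $30$ undiluted, and attain it at time $19$. They broadcast at time $20$, and max-consensus holds at time $21$.
\end{example}

\subsection{Comparison with the Original Argument}
The argument of \cite{msr} identifies the equilibrium and shows that it is unique. It then establishes progress over two steps, doubles the state space to apply a Lyapunov theorem, and deduces that non-maximal agents fall silent. Finally, it advances the maximum by one layer of the graph at a time. Proposition~\ref{prop:main} uses none of these steps. It rests only on monotonicity, properties a) and b), and the fact that an average of numbers $\geq\lambda$ exceeds $\lambda$ as soon as one of them does.

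One might instead try to repair (\ref{eq:orig}) only by shortening the product, so that (\ref{eq:memory}) no longer holds. We do not decide whether that suffices. The proof in \cite{msr} would not establish it, because it invokes the corollary refuted in Section~\ref{sec:asympt}.

\section{Conclusion}
\label{sec:concl}
The asymptotic and finite-time claims of \cite{msr} both fail for the protocols as printed. With two additional binary factors in the authorization rule, finite-time max-consensus holds on every connected undirected graph with an ideal channel, and it has a short direct proof. That proof gives no bound on the number of steps, and receiver noise is not treated. Our counterexamples use equal channel coefficients, so they leave open how the original rules behave almost surely under random fading.

\end{document}
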